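# A short proof of corrected bias and variance expansions for circular kernel regression with errors-in-variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the deconvolution kernel regression estimators of Di Marzio, Fensore and Taylor (2023), where the predictor, the response or both are angles. Their asymptotic results cannot be proved as printed: an example satisfying their hypotheses contradicts all three variance formulas. We give one short, elementary proof of corrected bias and variance expansions for the three cases. It assumes pointwise smoothness, moment and tail conditions on the kernel, and that the supremum and the second moment of the deconvolution weight are $o(n)$. For a linear response the estimator is clipped, because otherwise its mean may not exist. The printed bias is recovered when the variance scale is negligible compared with the second moment of the kernel.

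## 1 Introduction

Wind directions and times of day are points of a circle, and are averaged by taking the argument of a sum of unit vectors. Weighting that sum with a kernel gives a regression estimator for circular responses (Di Marzio et al. 2012), while periodic kernels accommodate circular predictors (Di Marzio et al. 2009).

When the predictor is recorded with noise, the usual remedy is the deconvolution kernel of Stefanski and Carroll (1990). Its use in Euclidean regression was studied by Fan and Truong (1993) and Delaigle et al. (2009). Di Marzio, Fensore and Taylor (2023), hereafter DFT, carried the method to the circle. Their main theorem consists of their Results 4, 5 and 6, which state the pointwise bias and variance in the circular-circular, linear-circular and circular-linear cases. The passage from kernel averages to the estimator itself is referred there to proofs for error-free data.

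The closest related work is Woolsey and Huang (2025), on local linear weights with a linear predictor and a circular response. For ordinary smooth errors, their Theorems 4.1 and 4.2 already contain a bias term of the order of the variance, and a variance constant of the form (8) below. We claim no novelty for either feature. Nguyen and Pham Ngoc (2025) obtain adaptive risk bounds for circular responses, and Jeon and Van Keilegom (2023) obtain rates and limit laws for contaminated spherical predictors.

Our aim is a simpler proof of the theorem of DFT. **At its printed strength that theorem is false, so we prove a corrected version.** The changes are as follows.

- The variance constant has to be convolved with the error density.
- The bias contains a further term, of at most the order of the variance scale.
- For a linear response, the moments are those of a clipped estimator.

An example shows that the printed statement fails on each of these points. We also impose two growth conditions on the deconvolution kernel, and a kernel condition that is automatic for the nonnegative kernels of DFT when the design density is bounded.

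The proof treats the three cases together and does not distinguish ordinary smooth from supersmooth errors. After centring the response at the target value, each estimation error is a bounded function of one bivariate sample mean, and the second order Taylor polynomial of this function is the same in all cases. One leave-one-out inequality then controls the remainder in both moments. The ingredients are classical: rotation to the mean direction (Mardia and Jupp 2000), the delta method for moments of bounded functions (Cramér 1946; Oehlert 1992), and the leave-one-out identity familiar from Stein's method (see Ross 2011). Everything we need from them is proved here.

Section 2 fixes the notation for kernels, Sect. 3 states the expansions, and Sect. 4 gives the counterexample. Section 5 discusses the scope of the argument, and the proofs are in the Appendix. Our statements are Results 1–3, so Results 4–6 always mean those of DFT.

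## 2 Some preliminaries

The predictor $\Psi$ takes values in $\mathbb R$ or in the circle $\mathbb T$, represented by $(-\pi,\pi]$ with addition modulo $2\pi$. It has density $f$. We observe $\Phi=\Psi+\varepsilon$, where $\varepsilon$ is independent of the pair formed by $\Psi$ and the response. As in DFT, the error density $f_\varepsilon$ is even, its characteristic function $\varphi_\varepsilon$ has no zeros, and $f$ and $f_\varepsilon$ are square integrable. The density of $\Phi$ is $f_\Phi=f*f_\varepsilon$. Limits are taken as $n\to\infty$ unless stated otherwise.

Let $K=K_n$ be an even integrable function with $\int K=1$ and Fourier transform $\varphi_K$. The smoothing parameter is absorbed in $K$. The *deconvolution kernel* is

$$
\tilde K(u)=\frac1{2\pi}\int e^{-itu}\,\frac{\varphi_K(t)}{\varphi_\varepsilon(t)}\,dt ,
$$

where on $\mathbb T$ the integral means a sum over $t\in\mathbb Z$. As in DFT, it is assumed to converge absolutely. Thus $\tilde K$ is real and bounded, and Fubini's theorem and Fourier inversion give the identity of Stefanski and Carroll (1990),

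$$
\mathsf E[\tilde K(u+\varepsilon)]=K(u)\quad\text{for almost every }u. \tag{1}
$$

Put $s(u)=\sin u$ on $\mathbb T$ and $s(u)=u$ on $\mathbb R$, and let

$$
\delta=\frac12\int s^2(u)K(u)\,du .
$$

On $\mathbb T$ we have $\delta=(1-\gamma_2)/4$, where $\gamma_\ell=\varphi_K(\ell)$. On $\mathbb R$, for $K=h^{-1}k(\cdot/h)$, we have $\delta=\frac12h^2\int u^2k(u)\,du$. We use the following condition at the estimation point $\psi$.

**Condition (K)** We have $0\ne\delta\to0$, $\int|K|=O(1)$, $\int u^2|K(u)|\,du=O(|\delta|)$ and, for every $r>0$,

$$
\int_{|u|>r}\{u^2+f(\psi+u)\}\,|K(u)|\,du=o(|\delta|).
$$

The nonnegative kernels considered by DFT are covered by the next statement.

**Result 1** *Suppose that either*

(a) *$K$ is an even density on $\mathbb T$, with $\gamma_2\to1$ and $(1-\gamma_1)/(1-\gamma_2)\to1/4$; or*

(b) *$K=h^{-1}k(\cdot/h)$, where $k$ is an even density on $\mathbb R$ with finite variance, and $h\to0$.*

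*If $f$ is bounded, or if $\sup_{|u|>r}K(u)=o(\delta)$ for every $r>0$, then (K) holds.*

*Proof* See Appendix. □

## 3 Deconvolution regression with circular variables

The data are $n$ independent copies of $\Phi$ and the response. Write

$$
W=\tilde K(\Phi-\psi),\qquad v=\frac{\mathsf E[W^2]}{n}.
$$

We call $v$ the *variance scale*. A subscript $j$ refers to the $j$th observation. An estimator is set to $0$ when its defining expression is undefined.

### 3.1 Circular response

Let the response be an angle $\Delta$, with $\mathsf E[e^{i\Delta}\mid\Psi=t]=C(t)e^{im(t)}$ and $C\ge0$. The predictor may be circular or linear. The estimator of Results 4 and 5 is

$$
\tilde m=\operatorname{atan2}\Big(\sum_jW_j\sin\Delta_j,\ \sum_jW_j\cos\Delta_j\Big).
$$

Let $D$ be the error $\tilde m-m(\psi)$, reduced to $(-\pi,\pi]$, and put

$$
g=Cf,\qquad S=\cos(\Delta-m(\psi)),\qquad R=\sin(\Delta-m(\psi)).
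$$

Derivatives of $m$ refer to a real-valued determination near $\psi$.

### 3.2 Linear response

Let $Y=m(\Psi)+\sigma(\Psi)\zeta$, where $\zeta$ is independent of $\Psi$ and has mean $0$ and variance $1$. The functions $m$ and $\sigma$ are bounded, as they are in Result 6 by continuity on the circle. The estimator is

$$
\tilde m=\sum_jW_jY_j\Big/\sum_jW_j .
$$

Fix any $M>|m(\psi)|$, let $D=\max\{-M,\min(\tilde m,M)\}-m(\psi)$ be the error of the clipped estimator, and put

$$
g=f,\qquad S=1,\qquad R=Y-m(\psi).
$$

### 3.3 Bias and variance

**Result 2** *In either setting, suppose that*

(i) *$g(\psi)>0$, $g$ is differentiable at $\psi$, and $m$ is twice differentiable at $\psi$;*

(ii) *Condition (K) holds;*

(iii) *$v\to0$.*

*Let $B=m''(\psi)+2m'(\psi)g'(\psi)/g(\psi)$. Then*

$$
\mathsf E[D]=\delta B+o(|\delta|)+O(v),\qquad \mathsf{Var}[D]=O(v). \tag{2}
$$

*If moreover*

(iv) *$\|\tilde K\|_\infty=o(n)$,*

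*then*

$$
\mathsf E[D]=\delta B-\frac{\mathsf E[W^2RS]}{n\,g^2(\psi)}+o(|\delta|+v), \tag{3}
$$

$$
\mathsf{Var}[D]=\frac{\mathsf E[W^2R^2]}{n\,g^2(\psi)}+o(v). \tag{4}
$$

*Proof* See Appendix. □

Assumption (i) follows from the smoothness hypotheses of DFT once $g(\psi)>0$, which their formulas require. The term $\delta B$ is exactly the leading bias in Results 4–6. Hence (2) gives their three bias expansions for $D$ whenever (i) and (ii) hold and $v=o(|\delta|)$.

To compare the variances, suppose $\|\tilde K\|_2<\infty$ and put

$$
\tau(t)=\mathsf E[R^2\mid\Psi=t],\qquad q=(f\tau)*f_\varepsilon .
$$

For a linear response, $\tau(\psi)=\sigma^2(\psi)$. For a circular response, expanding $\sin^2(\Delta-m(\psi))$ shows that $\tau(\psi)$ is the factor written $f_c^2s_1^2+f_s^2s_2^2-2f_cf_sc$ by DFT. By Parseval's identity, the leading variance in Results 4–6 is therefore

$$
V^*=\frac{\|\tilde K\|_2^2}{n\,g^2(\psi)}\,f(\psi)\tau(\psi). \tag{5}
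$$

(Result 5 also has the standard deviation of $\varepsilon$ in the argument of $\varphi_\varepsilon$. We read this as a standardization. It equals $1$ in Sect. 4.)

On the other hand, the independence of $\varepsilon$ gives

$$
\mathsf E[W^2R^2]=\int\tilde K^2(u)\,q(\psi+u)\,du,\qquad nv=\int\tilde K^2(u)\,f_\Phi(\psi+u)\,du. \tag{6}
$$

Both $q$ and $f_\Phi$ are convolutions of two square integrable functions, so they are bounded and continuous. In particular, $v=O(\|\tilde K\|_2^2/n)$. Suppose that, in addition to (i)–(iv), $\tilde K^2$ concentrates at the origin:

$$
\int_{|u|>r}\tilde K^2(u)\,du=o(\|\tilde K\|_2^2)\quad\text{for every }r>0. \tag{7}
$$

Then (4) and (6) give

$$
\mathsf{Var}[D]=\frac{\|\tilde K\|_2^2}{n\,g^2(\psi)}\,\{q(\psi)+o(1)\}. \tag{8}
$$

Under these assumptions, the constant in (5) is correct exactly when convolution with $f_\varepsilon$ leaves the value of $f\tau$ at $\psi$ unchanged. The reason for the discrepancy is that (1) removes the measurement error from first moments only. Formula (4) does not need (7).

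**Remark 1** Under (i)–(iv), the proof also gives

$$
D=\delta B+o(|\delta|)+\frac1{n\,g(\psi)}\sum_j\big(W_jR_j-\mathsf E[WR]\big)+o_P(\sqrt v).
$$

For a linear response, clipping occurs with probability tending to zero, so the unclipped error has the same expansion. The linear term also has variance (4). Thus (5) is not restored by reading "variance" as the variance of the linearized estimator.

## 4 A counterexample

We use one model for the three cases. Take $\psi=0$, $m\equiv0$ and

$$
\varphi_\varepsilon(t)=\frac1{1+t^2/2},\qquad \varphi_K(t)=e^{-h^2t^2/2},\qquad h=n^{-a},\quad 0<a<\tfrac15 .
$$

So the error is Laplace with unit variance and the kernel is Normal, both wrapped when the predictor is circular. The design density is $(1+\frac12\cos t)/(2\pi)$ on $\mathbb T$ and standard Normal on $\mathbb R$. The response is independent of $\Psi$. It has density $(1+\frac12\cos t+\frac12\sin2t)/(2\pi)$ if circular, and is standard Normal if linear.

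**Result 3** *In the respective cases, this model satisfies the hypotheses of Results 4–6 and assumptions (i)–(iv). Moreover:*

(a) *$\mathsf{Var}[D]/V^*$ tends to $8/9$ for a circular predictor, and to $\mathsf E[e^{-\varepsilon^2/2}]<1$ for a linear predictor;*

(b) *for a circular response, the expansion $\mathsf E[D]=\delta B+o(\delta)$ holds if and only if $a<1/7$, that is, if and only if $v=o(\delta)$;*

(c) *for a linear response and a circular predictor, the unclipped estimator has $\mathsf E|\tilde m|=\infty$ for every $n\ge2$.*

*Proof* See Appendix. □

In this model the variance remainders printed in Results 4–6 are all $o(V^*)$, so those results would give the limit $1$ in (a). For a circular response, $D$ is here the estimator $\tilde m$ itself. For a linear response, Result 6 fails without clipping by (c), and with clipping by (a).

## 5 Discussion

Centring the response removes the separate calculations for the sine and cosine components and their covariance. It also makes the ratio estimator and the angular estimator instances of the same argument. Inequality (10) below bounds the nonlinear remainder from second moments alone, so we need no error-free theorem, concentration inequality or decay rate for $\varphi_\varepsilon$.

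Some restrictions remain. Assumptions (iii) and (iv) are absent from DFT, and (K) can be an additional requirement for signed circular kernels or unbounded design densities. We do not claim that these conditions are the weakest possible. Our variance remainder is $o(v)$, in place of the $o(1/(nh))$ printed in Result 5.

## Appendix A

**Proof of Result 1.** In case (a),

$$
\int(1-\cos u)K(u)\,du=1-\gamma_1=O(\delta),
$$

$$
\int(1-\cos u)^2K(u)\,du=2(1-\gamma_1)-\tfrac12(1-\gamma_2)=o(\delta).
$$

This calculation is classical for positive trigonometric kernels (Korovkin 1960). Since $u^2\le\frac{\pi^2}2(1-\cos u)$ on $(-\pi,\pi]$, we get $\int u^2K=O(\delta)$ and $\int_{|u|>r}u^2K\le r^{-2}\int u^4K=o(\delta)$.

In case (b), $\int u^2K=2\delta$ and $\int_{|u|>r}u^2K=h^2\int_{|u|>r/h}u^2k=o(\delta)$.

In both cases, $\int_{|u|>r}f(\psi+u)K(u)\,du$ is at most $\|f\|_\infty r^{-2}\int_{|u|>r}u^2K$, and also at most $\sup_{|u|>r}K(u)$. □

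**Proof of Result 2.** Write $g_0=g(\psi)$ and

$$
T=\frac1n\sum_jW_j\,(S_j,R_j),\qquad \mu=(\mu_1,\mu_2)=\mathsf E[T],\qquad Z=(Z_1,Z_2)=T-\mu .
$$

In both settings $D=F(T)$, where $F$ is a bounded Borel function that does not depend on $n$. Near $(g_0,0)$, $F(x,y)$ equals $\arctan(y/x)$ for a circular response and $y/x$ for a linear one.

*Step 1: the mean of $T$.* Put $d(u)=m(\psi+u)-m(\psi)$. By (1), $\mu=\int K(u)H(u)\,du$, where $H(u)$ is $g(\psi+u)(\cos d(u),\sin d(u))$ for a circular response and $g(\psi+u)(1,d(u))$ for a linear one. In either case (i) gives, as $u\to0$,

$$
H_1(u)=g_0+o(1),\qquad H_2(u)=g_0m'(\psi)s(u)+\tfrac12g_0B\,s^2(u)+o(u^2).
$$

Given $\eta>0$, choose $r$ so that the two remainders have modulus at most $\eta$ and $\eta u^2$, respectively, on $|u|\le r$. On $|u|>r$, both are bounded by a constant times $u^2+f(\psi+u)$. Now integrate against $K$, using (K) and $\int sK=0$. As $\eta$ is arbitrary,

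$$
\mu_1\to g_0,\qquad \mu_2=g_0B\delta+o(|\delta|),\qquad\text{and so}\qquad F(\mu)=\delta B+o(|\delta|). \tag{9}
$$

*Step 2: the fluctuation of $T$.* We have $|(S,R)|\le\xi$ for a square integrable variable $\xi\ge1$ that is independent of $W$ and does not depend on $n$. Take $\xi=1$ for a circular response, and a large multiple of $1+|\zeta|$ for a linear one. With $U_j=W_j(S_j,R_j)-\mu$, this gives

$$
\mathsf E|U_1|^2+|\mu|^2\le nv\,\mathsf E[\xi^2].
$$

Hence $\mathsf E|Z|^2=\mathsf E|U_1|^2/n=O(v)$. Since $|\mu|\to g_0>0$, we also have $1/n=O(v)$.

Let $\chi(z)=\min(1,|z|)$ and $\omega=\mathsf E[|Z|^2\chi(Z)]$. Clearly $\omega=O(v)$. We claim that $\omega=o(v)$ under (iv).

The map $G(z)=\chi(z)z$ satisfies

$$
|G(z)-G(w)|\le\{\chi(z)+\chi(w)\}\,|z-w| .
$$

Indeed, assume $|w|\le|z|$ and write the difference as $\chi(z)(z-w)+\{\chi(z)-\chi(w)\}w$. The last term vanishes if $|w|\ge1$, and otherwise has norm at most $\chi(w)|z-w|$.

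The vector $Z'=Z-U_1/n$ is independent of the centred vector $U_1$. By exchangeability and the subadditivity of $\chi$,

$$
\omega=\mathsf E[U_1\cdot G(Z)]=\mathsf E\big[U_1\cdot\{G(Z)-G(Z')\}\big]
\le\frac1n\,\mathsf E\big[|U_1|^2\{2\chi(Z')+\chi(U_1/n)\}\big]. \tag{10}
$$

By independence, the first term on the right is at most $2n^{-1}\mathsf E|U_1|^2\,\mathsf E|Z'|=O(v^{3/2})$, which is $o(v)$ by (iii). Since $|U_1|\le(|W_1|+|\mu|)\xi_1$, the second is at most

$$
\frac{\mathsf E[(|W|+|\mu|)^2]}{n}\;\mathsf E\Big[\xi^2\min\Big\{1,\frac{\|\tilde K\|_\infty+|\mu|}{n}\,\xi\Big\}\Big].
$$

The first factor is $O(v)$, and the second tends to zero by (iv) and dominated convergence. This proves the claim.

*Step 3: Taylor expansion.* Let $\rho(z)=F(\mu+z)-F(\mu)-\nabla F(\mu)\cdot z$. There is a constant $c$ such that, for large $n$ and all $z\in\mathbb R^2$,

$$
\rho^2(z)+\big|\rho(z)-\tfrac12z^\top\nabla^2F(\mu)\,z\big|\le c\,|z|^2\chi(z). \tag{11}
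$$

On a small fixed ball about $z=0$, this is Taylor's theorem, because $\mu\to(g_0,0)$. Outside that ball, $\chi$ is bounded away from zero, and $|\rho(z)|=O(|z|)$ because $F$ is bounded.

Now $D=F(\mu)+\nabla F(\mu)\cdot Z+\rho(Z)$ and $\mathsf E[Z]=0$. So (11) and the Cauchy–Schwarz inequality give

$$
\mathsf E[D]=F(\mu)+\tfrac12\mathsf E[Z^\top\nabla^2F(\mu)Z]+O(\omega),
$$

$$
\mathsf{Var}[D]=\mathsf E[(\nabla F(\mu)\cdot Z)^2]+O(\sqrt{v\omega}+\omega).
$$

With (9) and $\omega=O(v)$, this proves (2).

For both choices of $F$, we have $\nabla F(\mu)\to(0,1/g_0)$, and the quadratic form $\frac12z^\top\nabla^2F(\mu)z$ converges to $-z_1z_2/g_0^2$. Under (iv) we have $\omega=o(v)$, and therefore

$$
\mathsf E[D]=F(\mu)-\frac{\mathsf E[Z_1Z_2]}{g_0^2}+o(v),\qquad
\mathsf{Var}[D]=\frac{\mathsf E[Z_2^2]}{g_0^2}+o(v).
$$

Finally, $n\mathsf E[Z_1Z_2]=\mathsf E[W^2RS]-\mu_1\mu_2$ and $n\mathsf E[Z_2^2]=\mathsf E[W^2R^2]-\mu_2^2$. Since $\mu_2\to0$ and $1/n=O(v)$, the terms in $\mu$ contribute $o(v)$. This proves (3) and (4). □

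**Proof of Result 3.** The design density is smooth, bounded and positive. The circular response has $\mathsf E[e^{i\Delta}]=1/4$, $\mathsf E[R^2]=1/2$ and $\mathsf E[RS]=1/8$. On $\mathbb T$, the coefficients $\gamma_\ell=e^{-h^2\ell^2/2}$ satisfy

$$
\gamma_\ell\to1,\qquad \frac{1-\gamma_\ell}{1-\gamma_2}\to\frac{\ell^2}4,\qquad \sum_\ell\gamma_\ell^2=O(1/h)=o(n),
$$

and the Fourier coefficients of the error are summable. On $\mathbb R$, we have $h\to0$ and $nh\to\infty$. So the hypotheses of DFT hold, as does (i), and (ii) follows from Result 1.

The Fourier transform of $\tilde K$ is $(1+t^2/2)e^{-h^2t^2/2}$. Hence $\|\tilde K\|_\infty=O(h^{-3})$ and $\|\tilde K\|_2^2\asymp h^{-5}$. Also $\tilde K=K-K''/2$ is the function

$$
\Big\{1-\frac{u^2/h^2-1}{2h^2}\Big\}\frac{e^{-u^2/(2h^2)}}{h\sqrt{2\pi}} \tag{12}
$$

on $\mathbb R$, and its $2\pi$-periodization on $\mathbb T$. Its $L^2$ norm on $|u|>r$ tends to zero, so (7) holds. By (6), $v\sim f_\Phi(0)\|\tilde K\|_2^2/n\asymp n^{5a-1}$. Thus (iii) and (iv) hold.

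(a) Here $\tau$ is a positive constant, so $q=\tau f_\Phi$. By (5) and (8), $\mathsf{Var}[D]/V^*\to f_\Phi(0)/f(0)$. On $\mathbb T$, $\varphi_\varepsilon(1)=2/3$ gives $f_\Phi(t)=(1+\frac13\cos t)/(2\pi)$, and the ratio is $8/9$. On $\mathbb R$, the ratio is $\mathsf E[f(\varepsilon)]/f(0)=\mathsf E[e^{-\varepsilon^2/2}]$.

(b) Here $B=0$ and $\mathsf E[W^2RS]=nv/8$, so (3) reads

$$
\mathsf E[D]=-\frac{v}{8g^2(0)}+o(\delta+v).
$$

Since $\delta\asymp n^{-2a}$ and $v\asymp n^{5a-1}$, this is $o(\delta)$ exactly when $a<1/7$.

(c) As $h\le1$, the function (12) is negative for $|u|\ge2h$. So its periodization $\tilde K$ is negative at $2h$. Also, $\tilde K$ is real analytic and has integral $1$. Its range therefore contains $[-2b,2b]$ for some $b>0$.

Put $A=W_2+\dots+W_n$. The event $b<A<2b$ corresponds to a nonempty open set of values of $(\Phi_2,\dots,\Phi_n)$, so it has positive probability. On this event, $\sum_jW_j^2\ge b^2/n$. Given all the $\Phi_j$, the estimator is centred Normal with standard deviation $(\sum_jW_j^2)^{1/2}/|W_1+A|$, the denominator being nonzero almost surely. Since $f_\Phi\ge1/(3\pi)$, on the same event we have

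$$
\mathsf E\big[\,|\tilde m|\ \big|\ \Phi_2,\dots,\Phi_n\big]\ge\sqrt{\frac2{\pi n}}\;\frac b{3\pi}\int_{\mathbb T}\frac{du}{|\tilde K(u)+A|}=\infty ,
$$

because $\tilde K+A$ is a Lipschitz function with a zero. □
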